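# A short proof of the semigraphoid properties of conditional independence in evidence theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiroušek and Vejnarová defined conditional independence for basic assignments on finite frames and proved that it has the semigraphoid properties. We give a short, self-contained proof of their theorem, with no additional assumptions. A basic assignment is read as the distribution of a random set. Conditional independence then says that conditioning on a projection to more variables amounts to taking the join with that projection. The theorem follows from this description, two identities for sets and the law of total probability.

*Keywords:* Evidence theory; Conditional independence; Semigraphoid; Random set

## 1. Introduction—motivation

Reasoning with a multidimensional model requires rules for deriving one independence statement from others. The standard rules are the semigraphoid properties [2,9]. In evidence theory they hold for the conditional non-interactivity of Ben Yaghlane et al. [1]. They also hold for the conditional independence of Jiroušek and Vejnarová [7, Theorem 1], which was developed in [5,6,10]. The latter theorem is our subject.

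This notion of independence makes two demands: focal elements must be joins of their projections, and their masses must obey a product formula. The proof in [7] starts with a lemma on decompositions of sets into joins. It then checks both demands for each of the three nontrivial properties. Here we express the two demands by a single equation between conditional distributions, so that they never have to be treated separately.

Section 2 fixes the notation, Section 3 contains the proof, and Section 4 compares it with earlier arguments.

## 2. Basic notions

### 2.1. Set notation

Let $N$ be a finite index set and let $\mathbf X_i$, $i\in N$, be nonempty finite sets. For $K\subseteq N$ put $\mathbf X_K=\prod_{i\in K}\mathbf X_i$; in particular, $\mathbf X_\emptyset$ has one point. We abbreviate $K\cup L$ to $KL$. The *projections* of a point $x$ and of a set $A$ to $\mathbf X_K$ are written $x^{\downarrow K}$ and $A^{\downarrow K}$. The *join* of $A\subseteq\mathbf X_K$ and $B\subseteq\mathbf X_L$ is

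$$A\bowtie B=\{x\in\mathbf X_{KL}: x^{\downarrow K}\in A,\ x^{\downarrow L}\in B\}.$$

Suppose that $I\subseteq J\subseteq H$ and $K\cap H=\emptyset$. For all $T\subseteq\mathbf X_{KI}$ and $B\subseteq\mathbf X_H$ we have

$$(T\bowtie B)^{\downarrow KJ}=T\bowtie B^{\downarrow J},\tag{1}$$

$$(T\bowtie B^{\downarrow J})\bowtie B=T\bowtie B.\tag{2}$$

Indeed, each side of (1) consists of the pairs $(u,y^{\downarrow J})$ with $u\in\mathbf X_K$, $y\in B$ and $(u,y^{\downarrow I})\in T$. Equality (2) holds because $y\in B$ implies $y^{\downarrow J}\in B^{\downarrow J}$.

### 2.2. Basic assignments

A *basic assignment* $m$ on $\mathbf X_N$ is a probability distribution on the nonempty subsets of $\mathbf X_N$. The sets of positive mass are called *focal*. As in [8], we regard $m$ as the distribution of a random set $S$. The *marginal* $m^{\downarrow H}$ is then the distribution of $S^{\downarrow H}$. For $J\subseteq H$, the focal sets of $m^{\downarrow J}$ are exactly the projections of the focal sets of $m^{\downarrow H}$.

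Joins act on distributions in the same way as projections do. If a random set $T$ has distribution $\nu$ and $B$ is a fixed set, we write $\nu\bowtie B$ for the distribution of $T\bowtie B$. Since (1) and (2) hold for every value of $T$, they also hold with $\nu$ in place of $T$.

## 3. Conditional independence

### 3.1. Background

**Definition 1** ([7, Definition 3]). Let $m$ be a basic assignment on $\mathbf X_N$ and let $K,L,I\subseteq N$ be pairwise disjoint. We write $K\perp\!\!\!\perp L\mid I\ [m]$ if every $A\subseteq\mathbf X_{KLI}$ meets the following requirement. If $A=A^{\downarrow KI}\bowtie A^{\downarrow LI}$, then

$$m^{\downarrow KLI}(A)\cdot m^{\downarrow I}(A^{\downarrow I})=m^{\downarrow KI}(A^{\downarrow KI})\cdot m^{\downarrow LI}(A^{\downarrow LI}),$$

and otherwise $m^{\downarrow KLI}(A)=0$.

In [7] the sets $K$ and $L$ are nonempty; we do not need this restriction.

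The classical proof of the semigraphoid properties in probability theory writes independence as $p(x\mid y,z)=p(x\mid z)$ [2,9], and we follow that model. Relations between Definition 1, conditioning rules and irrelevance were studied by Vejnarová [11]. For our purpose the conditional distribution must retain enough information to characterize independence, and that of $S^{\downarrow K}$ alone does not.

**Example 1.** Let $\mathbf X_1=\mathbf X_2=\{0,1\}$ and let the diagonal be the only focal set of $m$. Then $S^{\downarrow\{1\}}$ is constant, so conditioning on $S^{\downarrow\{2\}}$ does not change its distribution. Yet $\{1\}\perp\!\!\!\perp\{2\}\mid\emptyset\ [m]$ fails, because the diagonal is not the join of its projections.

We therefore keep the conditioning coordinates. Fix $m$ and $K$. For $H$ disjoint from $K$ and a focal set $B$ of $m^{\downarrow H}$, let

$$\mu[B]=\text{the conditional distribution of }S^{\downarrow KH}\text{ given }S^{\downarrow H}=B.$$

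Thus $\mu[B]$ gives mass $m^{\downarrow KH}(A)/m^{\downarrow H}(B)$ to each $A\subseteq\mathbf X_{KH}$ with $A^{\downarrow H}=B$, and no mass to other sets.

### 3.2. Formal properties

**Lemma 1.** *Let $I\subseteq H$ and $K\cap H=\emptyset$. Then $K\perp\!\!\!\perp H\setminus I\mid I\ [m]$ if and only if every focal set $B$ of $m^{\downarrow H}$ satisfies*

$$\mu[B]=\mu[B^{\downarrow I}]\bowtie B.\tag{3}$$

**Proof.** Group the sets $A\subseteq\mathbf X_{KH}$ by their projection $B=A^{\downarrow H}$. If $B$ is not focal, then $m^{\downarrow KH}(A)=m^{\downarrow H}(B)=0$, so $A$ automatically meets the requirement of Definition 1.

Let $B$ be focal. Any focal set $T$ of $\mu[B^{\downarrow I}]$ has $T^{\downarrow I}=B^{\downarrow I}$. Every point of $T$ or of $B$ therefore extends to a point of $T\bowtie B$, so this join has projections $T$ and $B$. Consequently, both sides of (3) are concentrated on the sets $A$ with $A^{\downarrow H}=B$, and such an $A$ can arise as $T\bowtie B$ only from $T=A^{\downarrow KI}$. Evaluated at $A$, equality (3) reads

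$$\frac{m^{\downarrow KH}(A)}{m^{\downarrow H}(B)}=\begin{cases}\dfrac{m^{\downarrow KI}(A^{\downarrow KI})}{m^{\downarrow I}(B^{\downarrow I})}&\text{if }A=A^{\downarrow KI}\bowtie B,\\[2ex]0&\text{otherwise.}\end{cases}$$

Both denominators are positive, so this is exactly what Definition 1 requires of $A$. $\square$

**Theorem 1** (Jiroušek and Vejnarová). *For every basic assignment $m$ on the finite frame $\mathbf X_N$ and all pairwise disjoint $I,K,L,M\subseteq N$:*

(A1) $K\perp\!\!\!\perp L\mid I\ [m]\ \Rightarrow\ L\perp\!\!\!\perp K\mid I\ [m]$;

(A2) $K\perp\!\!\!\perp LM\mid I\ [m]\ \Rightarrow\ K\perp\!\!\!\perp M\mid I\ [m]$;

(A3) $K\perp\!\!\!\perp LM\mid I\ [m]\ \Rightarrow\ K\perp\!\!\!\perp L\mid MI\ [m]$;

(A4) $K\perp\!\!\!\perp L\mid MI\ [m]\ \wedge\ K\perp\!\!\!\perp M\mid I\ [m]\ \Rightarrow\ K\perp\!\!\!\perp LM\mid I\ [m]$.

**Proof.** ad (A1). Definition 1 is symmetric in $K$ and $L$.

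For the other properties put $J=MI$ and $H=LMI$, and let $B$ range over the focal sets of $m^{\downarrow H}$. Then $B^{\downarrow J}$ ranges over the focal sets of $m^{\downarrow J}$, and Lemma 1 gives

$$K\perp\!\!\!\perp LM\mid I\ [m]\iff\mu[B]=\mu[B^{\downarrow I}]\bowtie B\quad\text{for all }B,\tag{a}$$

$$K\perp\!\!\!\perp M\mid I\ [m]\iff\mu[B^{\downarrow J}]=\mu[B^{\downarrow I}]\bowtie B^{\downarrow J}\quad\text{for all }B,\tag{b}$$

$$K\perp\!\!\!\perp L\mid MI\ [m]\iff\mu[B]=\mu[B^{\downarrow J}]\bowtie B\quad\text{for all }B.\tag{c}$$

We refer to the three independence statements by these labels.

ad (A2). Assume (a). Projecting to $\mathbf X_{KJ}$ and using (1), we find that the distribution of $S^{\downarrow KJ}$ given $S^{\downarrow H}=B$ is $\mu[B^{\downarrow I}]\bowtie B^{\downarrow J}$. This depends on $B$ only through $B^{\downarrow J}$. By the law of total probability, it is therefore also the distribution of $S^{\downarrow KJ}$ given $S^{\downarrow J}=B^{\downarrow J}$. This is (b).

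ad (A3) and (A4). In both cases (b) holds: by (A2) in the first case and by hypothesis in the second. Hence, by (2),

$$\mu[B^{\downarrow J}]\bowtie B=\bigl(\mu[B^{\downarrow I}]\bowtie B^{\downarrow J}\bigr)\bowtie B=\mu[B^{\downarrow I}]\bowtie B.$$

The equations in (a) and (c) thus coincide, and each of these statements implies the other. $\square$

## 4. Conclusions

The product formula, the condition on focal sets and the treatment of zero masses enter our proof only in Lemma 1, which rewrites the definition. After that, (A2) is an averaging step, and (A3) and (A4) follow from one substitution. This replaces the three implications of the set lemma [7, Lemma 4] and the six verifications built on it, including their case distinctions for vanishing denominators. We have not assumed the semigraphoid properties of either probability distributions or relations.

Another known approach describes independence through the operator of composition [5,6]. Its abstract counterpart is the theory of conditional products of Dawid and Studený [3], generalized by Flori and Fritz [4]. Our final deduction follows the pattern of that approach: the familiar identities (1) and (2) are set versions of its rules for marginalizing a product and for forming a product in two steps. That approach, however, needs these rules for the composition of two basic assignments. In [7] they are Lemmas 7 and 6, each proved by computation in several cases, and Theorem 2 there links the operator to Definition 1. Conditioning makes one factor a fixed set $B$. The rules are then needed only for sets, where each takes one sentence to prove.
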